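# Learning by Similarity and Iterated Dominance in Binary Coordination Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steiner and Stewart (2007) consider two players who face independently drawn binary-action coordination problems and weight past payoffs by similarity. Their main theorem says that long-run play is consistent with iterated dominance in a game with modified beliefs. This paper proves the whole theorem by applying dominated convergence and the strong law of large numbers near a single type. The proof uses no approximate dominance, no partition of the state space and no truncation. Besides strategic complementarity and signals with densities, it requires only integrable payoffs and bounded, almost everywhere continuous similarity functions.

Keywords: Similarity, learning, iterated dominance, contagion, global games.

## 1 Introduction

In a finite game, it is easy to see why adaptive players abandon serially dominated actions. Once the actions deleted in one round have disappeared from play, those deleted in the next round perform badly and disappear in turn. With a continuum of types, this reasoning meets an obstacle. Types that are nearly indifferent learn arbitrarily slowly, so even the first round of deletion may never be completed.

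Steiner and Stewart (2007), henceforth SS, overcome this obstacle for two players with two actions and complementary payoffs who learn from similar past cases. Their main result, Theorem 3.1, has two parts. First, the probability of an action that is serially dominated in a certain *modified game* tends to zero. Second, on any compact set of types for which only one action survives, learning is almost surely complete in finite time.

Their proof has three components. The first introduces dominance by a margin $\pi>0$ and shows that its iteration approximates ordinary iterated dominance. The second partitions the states and signals into small cells and bounds the resulting errors in the payoff estimates, round by round. The third extends these bounds to non-compact spaces by estimating the tails.

The point of this paper is that all three can be dropped. Instead of tracking the rounds of deletion through time, consider the types near which play does eventually become constant. Suppose that a type strictly prefers some action when these types of her opponent take their limiting actions, whatever the others do. Then one sequence of i.i.d. random variables eventually bounds the experience of that type and of all her close neighbors, and the strong law makes play near her constant too. It follows that iterated dominance can never reach beyond the types at which learning succeeds.

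The complete argument consists of the two short proofs in the appendix. It treats complete and incomplete information, and compact and non-compact spaces, at once. No result of SS is used. The device of bounding a whole neighborhood by one random variable is due to Wald (1949).

Section 2 illustrates the idea. Section 3 sets out the model and states the theorem, and Section 4 shows why its conclusion takes the form it does. Section 5 discusses earlier work.

## 2 Example

This section is an illustration and is not used later. Take the investment game of SS, in which investing returns $\theta$ if the opponent invests and $\theta-1$ otherwise, while not investing returns $0$. Let $\theta$ be uniform on $[-1,2]$ and observed by both players. A player invests if the returns to investing, summed over past states within $1/4$ of the current one, are positive.

Let $k$ be the supremum of the numbers $z$ such that, almost surely, there is a date after which neither player would invest anywhere in $[-1,z]$. States in $[-1,-1/2]$ are compared only with states where returns are negative, so $k\ge -1/2$.

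Suppose that $k<1/2$, and fix a small $\varepsilon>0$. After some date the opponent never invests below $k-\varepsilon$. Moreover, all states in $[k-\varepsilon,k+\varepsilon]$ draw on the same past cases, apart from those in two bands of width $2\varepsilon$. Treat the opponent as investing everywhere above $k-\varepsilon$, and count a case in these bands only if its return is positive. This gives a single i.i.d. upper bound on the later terms of all the sums, with mean

$$\frac13\int_{k-1/4}^{k+1/4}\big(\theta-1+\mathbf 1\{\theta>k\}\big)\,d\theta+O(\varepsilon)=\frac16\Big(k-\frac12\Big)+O(\varepsilon).$$

For small $\varepsilon$ the mean is negative, so investment eventually stops throughout $[k-\varepsilon,k+\varepsilon]$. This contradicts the definition of $k$. Hence $k\ge 1/2$. The general proof applies the same step to sets of types that need not be intervals.

## 3 The Learning Model

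There are two players, $i$ and $j$, each with actions $0$ and $1$. A real state $\theta$ is drawn from a distribution with a density. Player $i$ observes her type $x^i=\theta+\sigma\epsilon^i$, where $\sigma\ge0$ and the noise terms are independent of each other and of $\theta$. Complete information is the case $\sigma=0$. For every $\sigma$, the distribution $\mu^i$ of $x^i$ has a density. Types lie in a Borel set $X^i\subseteq\mathbb R$, and open sets of types are understood relative to $X^i$.

Action $0$ pays zero. Action $1$ pays $u(\theta,a)$ when the opponent takes action $a$. Player $i$ has a similarity function $g^i:\mathbb R\to[0,\infty)$. The functions $u$ and $g^i$ are Borel, and the following assumptions are maintained.

**B1.** $u(\theta,0)\le u(\theta,1)$ for every $\theta$.

**B2.** $E|u(\theta,a)|<\infty$ for $a=0,1$.

**B3.** Each $g^i$ is bounded by some $M$ and is continuous outside a set of Lebesgue measure zero.

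These follow from the assumptions of SS. Their A2 gives B1, their A1 and A4 give measurability and B2, and their A5 and A6 give B3. Their footnote 6 allows single-peaked similarity functions in place of A6. These have countably many discontinuities and so are covered too. Their A3, A7 and A8 are not needed.

The draws $\omega_t=(\theta_t,x^1_t,x^2_t)$ in periods $t=1,2,\dots$ are independent copies of $\omega=(\theta,x^1,x^2)$. Write $l^i_t(x)$ for the action that type $x$ would take in period $t$ given the history, and $a^i_t=l^i_t(x^i_t)$ for the realized action. The player estimates the return to action $1$ by dividing

$$R^i_t(x)=\sum_{s<t}u(\theta_s,a^j_s)\,g^i(x^i_s-x)$$

by the total weight $\sum_{s<t}g^i(x^i_s-x)$, and responds myopically. The total weight is positive whenever $R^i_t(x)\ne0$, so

$$l^i_t(x)=1\ \text{ if } R^i_t(x)>0,\qquad l^i_t(x)=0\ \text{ if } R^i_t(x)<0. \tag{1}$$

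When $R^i_t(x)=0$, and in particular when there is no similar past case, behavior may follow any measurable rule.

### 3.1 Long-run Characterization

A strategy of player $j$ is a Borel map $l:X^j\to\{0,1\}$. In the *modified game*, the beliefs of type $x$ of player $i$ are obtained by weighting the true distribution of $\omega$ by $g^i(x^i-x)$ and normalizing. This is equation (5) of SS when $\sigma>0$, and their equation (6) when $\sigma=0$. The expected payoff of type $x$ from action $1$ against $l$ is therefore a positive multiple of

$$U^i(x,l)=E\big[u(\theta,l(x^j))\,g^i(x^i-x)\big].$$

(If $Eg^i(x^i-x)=0$, the beliefs are undefined. In that case $U^i(x,\cdot)=0$, and no action of type $x$ is deleted below.)

Iterated elimination of dominated strategies starts from $A^i_0(x)=\{0,1\}$. Let $S^j_n$ be the set of strategies $l$ with $l(y)\in A^j_n(y)$ for every $y\in X^j$. The set $A^i_{n+1}(x)$ is obtained from $A^i_n(x)$ by deleting

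- action $1$, if $U^i(x,l)<0$ for all $l\in S^j_n$;
- action $0$, if $U^i(x,l)>0$ for all $l\in S^j_n$.

The actions in $A^i(x)=\bigcap_nA^i_n(x)$ are *serially undominated*. Let $X^i(\{0,1\})$ be the set of types for which both actions are serially undominated, and let

$$D^i_t=\{x\in X^i: l^i_t(x)\notin A^i(x)\}$$

be the random set of types that would take a serially dominated action in period $t$.

The proof rests on one definition. A set $B\subseteq X^i$ *settles on* $a$ if, almost surely, there is a date $T$ such that $l^i_t(y)=a$ for all $y\in B$ and all $t\ge T$. Let $L^i_a$ be the set of types having a neighborhood that settles on $a$. The sets $L^i_0$ and $L^i_1$ are open, disjoint and not random.

Enumerate the sets $X^i\cap(p,q)$ with $p$ and $q$ rational, and let $L^i_a(m)$ be the union of those among the first $m$ that settle on $a$. Settling on $a$ is preserved by subsets and by finite unions. Hence

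$$L^i_a(m)\text{ is open, settles on }a,\text{ and increases to }L^i_a\text{ as }m\to\infty. \tag{2}$$

Let $\overline l^{\,i}$ and $\underline l^{\,i}$ be the largest and smallest strategies that play $0$ on $L^i_0$ and $1$ on $L^i_1$:

$$\overline l^{\,i}(x)=\mathbf 1\{x\notin L^i_0\},\qquad \underline l^{\,i}(x)=\mathbf 1\{x\in L^i_1\}.$$

**Lemma 3.1.** *Assume B1–B3, and let $x\in X^i$. If $U^i(x,\overline l^{\,j})<0$, then $x\in L^i_0$. If $U^i(x,\underline l^{\,j})>0$, then $x\in L^i_1$.*

The proof, given in the appendix, shrinks a neighborhood of $x$ while enlarging the set $L^j_0(m)$ on which the opponent has settled. The strict inequality holds in the limit, and hence at some finite stage. At that stage the strong law applies.

The lemma yields the theorem of SS.

**Theorem 3.1.** *Assume B1–B3, and let $\sigma\ge0$.*

*(i) The probability that $a^i_t\in A^i(x^i_t)$ for both players tends to one as $t\to\infty$. Moreover, $\mu^i(D^i_t)\to0$ almost surely for each $i$.*

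*(ii) Let $K\subseteq X^i$ be compact and disjoint from $X^i(\{0,1\})$. Almost surely, there is a date after which every type in $K$ takes its unique serially undominated action.*

*Proof.* See the appendix. □

By the lemma, neither $\overline l^{\,i}$ nor $\underline l^{\,i}$ is ever eliminated. Mistakes are thus eventually confined to the part of $L^i_0\cup L^i_1$ lying outside $L^i_0(m)\cup L^i_1(m)$. For large $m$, this remainder has small measure and misses $K$.

## 4 Limits of Convergence

Part (i) concerns the actions played and the measure of the types that err, as in the proof of SS. It cannot be strengthened to say that the entire strategy $l^i_t$ is serially undominated with high probability. Nor can compactness be dropped from part (ii). The following example, which also satisfies the assumptions of SS, shows both.

**Proposition 4.1.** *Let $\sigma=0$, let $\theta$ have density $1-|\theta|$ on $[-1,1]$, let $u(\theta,a)=\theta$, and let each $g^i$ be the standard normal density $g$. Then $X^i(\{0,1\})=\{0\}$, and almost surely $D^i_t$ contains an interval of positive length for every $t\ge2$.*

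*Proof.* For every $l$,

$$U^i(x,l)=\int_0^1\theta(1-\theta)\big(g(\theta-x)-g(\theta+x)\big)\,d\theta,$$

which has the sign of $x$. So only action $0$ survives for $x<0$, only action $1$ survives for $x>0$, and both survive at $0$.

The function $\theta g(\theta)$ is strictly increasing on $[-1,1]$. Hence $R^i_t(0)=\sum_{s<t}\theta_sg(\theta_s)$ is a sum of independent atomless variables and is almost surely nonzero. As $R^i_t$ is continuous, all types near $0$ take the same action, and this action is dominated on one side of $0$. □

## 5 Related Literature

The model, the modified game and the theorem are due to SS. They build on the global games of Carlsson and van Damme (1993) and the case-based decision theory of Gilboa and Schmeidler (2001), and they credit Carlsson (2004) with an informal argument in a related model.

Steiner and Stewart (2008) obtain a corresponding characterization for a large class of complete information games. As I recall it, that proof also proceeds through dominance with a margin and a partition of the states, but the detailed comparison in the Introduction refers to the 2007 text. I know of no other proof of the theorem.

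Milgrom and Roberts (1990) connect adaptive play to serially undominated strategies in supermodular games, and the use of largest and smallest strategies follows them. That a self-justifying set of strategies survives every round of elimination is a standard principle; see Pearce (1984).

The same principle has been applied before to sets defined by long-run play. Nisan and Zerah (2026, Lemma 4.1) show, for a class of learning rules in finite games, that actions played with positive upper frequency are not purely dominated against the opponents' actions of the same kind. Esponda and Pouzo (2025) use a related idea for misspecified learning. The choice that makes this approach work for a continuum of types is to define long-run play on neighborhoods, which gives property (2).

The probabilistic step comes from Wald's (1949) proof of the consistency of maximum likelihood. He takes a supremum over a shrinking neighborhood, applies the strong law to it, and concludes with a finite cover. In the present setting the observations depend on the opponent's learning and are not i.i.d. The proof of Lemma 3.1 removes this dependence in the same limit that shrinks the neighborhood.

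## 6 Conclusion

The long-run characterization of SS follows from a local fact: a type with a strict preference, given the settled part of her opponent's behavior, has a neighborhood that settles as well. Since this is checked one type at a time, no payoff margin has to hold uniformly across types or be carried from round to round.

The argument also needs less than the original. In particular, integrable payoffs suffice, so the theorem covers the normal example in Section 4.3 of SS, where payoffs are unbounded.

## A Appendix

*Proof of Lemma 3.1.* Suppose that $U^i(x,\overline l^{\,j})<0$. Put $\lambda_m(z)=\mathbf 1\{z\notin L^j_0(m)\}$ and

$$Z_m(\omega)=\sup_{y\in\mathbb R:\ |y-x|<1/m}u\big(\theta,\lambda_m(x^j)\big)\,g^i(x^i-y).$$

By (2), for each $x^j$ we have $\lambda_m(x^j)=\overline l^{\,j}(x^j)$ for all large $m$. Since $x^i$ has a density, B3 implies that $g^i$ is almost surely continuous at $x^i-x$. Therefore

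$$Z_m\to u\big(\theta,\overline l^{\,j}(x^j)\big)\,g^i(x^i-x)\quad\text{almost surely.}$$

Also $|Z_m|\le M\big(|u(\theta,0)|+|u(\theta,1)|\big)$, which is integrable by B2. Dominated convergence gives $EZ_m\to U^i(x,\overline l^{\,j})$. Fix $m$ with $EZ_m<0$.

Since $L^j_0(m)$ settles on $0$, there is almost surely a date $T$ such that $a^j_s\le\lambda_m(x^j_s)$ for all $s\ge T$. By B1, for all $t>T$ and all types $y$ with $|y-x|<1/m$,

$$R^i_t(y)\le M\sum_{s<T}\big|u(\theta_s,a^j_s)\big|+\sum_{s=T}^{t-1}Z_m(\omega_s). \tag{3}$$

By the strong law of large numbers, $\sum_{s=1}^{t-1}Z_m(\omega_s)\to-\infty$ almost surely. Along any path, changing finitely many terms does not affect this limit. So the right side of (3), which does not depend on $y$, is eventually negative. By (1), the types within $1/m$ of $x$ settle on $0$. Thus $x\in L^i_0$.

For the second claim, take $\lambda_m(z)=\mathbf 1\{z\in L^j_1(m)\}$ and define $Z_m$ with an infimum. Then $EZ_m>0$ for some $m$, and eventually $a^j_s\ge\lambda_m(x^j_s)$. Inequality (3) holds in reverse, with $-M$ in place of $M$, and its right side tends to $+\infty$. □

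*Proof of Theorem 3.1.* We first show by induction that $\overline l^{\,i},\underline l^{\,i}\in S^i_n$ for both players and every $n$. This is clear for $n=0$, so suppose that it holds for $n$. If round $n+1$ deletes action $1$ for type $x$, then $U^i(x,\overline l^{\,j})<0$. By the lemma $x\in L^i_0$, where both strategies play $0$. If it deletes action $0$, then $U^i(x,\underline l^{\,j})>0$, so $x\in L^i_1$, where both play $1$. This completes the induction.

Fix $i$, and put $C=L^i_0\cup L^i_1$ and $C_m=L^i_0(m)\cup L^i_1(m)$. Outside $C$ the two strategies differ, so both actions are serially undominated there. On $L^i_a$ both strategies play $a$, so $a$ is serially undominated there. It now follows from (2) that, almost surely, for every $m$,

$$D^i_t\subseteq C\setminus C_m\quad\text{for all sufficiently large }t. \tag{4}$$

(i) As $C_m$ increases to $C$, we have $\mu^i(C\setminus C_m)\to0$. Hence $\mu^i(D^i_t)\to0$ almost surely by (4). Since $x^i_t$ is independent of the history, $\Pr\big(a^i_t\notin A^i(x^i_t)\big)=E\mu^i(D^i_t)$, which tends to zero by bounded convergence. Summing over the two players gives the claim.

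(ii) The compact set $K$ lies in $C$, which is the increasing union of the open sets $C_m$. So $K\subseteq C_m$ for some $m$. By (4), almost surely $K\cap D^i_t$ is empty for all large $t$. □

*Measurability.* Two routine facts were used above.

First, $Z_m$ is Borel. The supremum and the infimum of $g^i(x^i-y)$ over an open interval of values of $y$ are semicontinuous in $x^i$, and $Z_m$ is the larger of their products with $u(\theta,\lambda_m(x^j))$.

Second, the sets $\{x:a\in A^i_n(x)\}$ are Borel, so that $\mu^i(D^i_t)$ is well defined. The induction above, which does not use this fact, shows that each $A^j_n(x)$ is nonempty. If the sets are Borel for $n$, then $\max A^j_n(\cdot)$ and $\min A^j_n(\cdot)$ belong to $S^j_n$. By B1, deletion in round $n+1$ is determined by the signs of $U^i(x,\max A^j_n)$ and $U^i(x,\min A^j_n)$, which are Borel in $x$ by Fubini's theorem.
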